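# On Misinformation Containment with Arbitrary Cascade Priorities in Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Wu and Du introduced misinformation containment with many cascades and user-specific cascade priorities. For general priorities, their sandwich algorithm has only a data-dependent ratio. We give worst-case guarantees, for any number of cascades and any priorities, on every directed network in which the probabilities entering each user sum to at most one. This class includes the weighted cascade setting. There are four results.

First, if the candidate set and the existing seed sets are pairwise disjoint, the sandwich algorithm is a $(1-1/e)$-approximation, up to sampling error, for maximizing the number of users who are not misinformed.

Second, suppose some $k$ seeds hold the expected misinformed fraction to $\epsilon$. A randomized polynomial-time algorithm finds $O(k\log\log(1/\epsilon))$ seeds that hold it to $O(1/\log^2(1/\epsilon))$. Unless $NP\subseteq BPP$, this rate is optimal however many seeds are allowed. The lower bound uses candidates that are also seeds of an existing positive cascade.

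Third, under the same promise and weighted cascade probabilities, a fraction $O(1/\log^{1/3}(1/\epsilon))$ can be reached with no extra seeds.

Fourth, the bound of one is sharp. For any larger constant, both the maximization and the minimization problem on $n$ users are NP-hard to approximate within $n^{1-\zeta}$, for every $\zeta>0$.

## 1 Introduction

A false story on a social network seldom meets a single rebuttal. Several versions of it circulate along with several corrections, and users disagree about which to believe. Tong, Wu and Du [1] modelled this by giving every user a *cascade priority*, a ranking that decides between cascades arriving together. They showed that priorities destroy monotonicity and submodularity, and that minimizing misinformation is hard to approximate. For the maximization version they proposed a sandwich algorithm whose ratio depends on the instance.

In their experiments that ratio stayed close to $1-1/e$, which they attributed to ties being rare. This leaves a basic question. Is there a natural class of networks on which containment is provably tractable, whatever the cascades and whatever the users believe?

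We show that one standard assumption suffices. Call a network *normalized* if the propagation probabilities entering each user sum to at most one. The weighted cascade setting of [2], one of the settings tested in [1], is normalized on every graph.

**Example 1.** A user follows two accounts and hears from each with probability $1/2$. One posts a rumor and the other a correction. Ties are not rare: they have probability $1/4$. However, the user hears nothing with the same probability, and hears only the rumor with the same probability. Both effects persist in general. Ties can be charged to users who hear nothing, and a rumor that is likely to find an open path has some chance of arriving unopposed.

Let $n$ be the number of users, let $0<\epsilon\le 1/16$, and put $L=\ln(1/\epsilon)$. Our contributions follow. The positive results allow any number of cascades and arbitrary priorities.

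- On normalized networks with pairwise disjoint candidate and seed sets, the algorithm of [1] has ratio $1-1/e$ given exact function values (Theorem 3). No data-dependent factor is needed.
- On normalized networks, nearly complete containment must come from blocking. If a campaign holds the expected misinformation to $\epsilon n$ users, its seeds and the existing positive seeds would hold it to $O(n/L^2)$ without spreading at all (Theorem 4 and Corollary 1).
- Suppose such a campaign with $k$ seeds exists. On normalized networks we find $O(k\log L)$ seeds achieving $O(n/L^2)$ (Theorem 5). Under weighted cascade we find at most $k$ seeds achieving $O(n/L^{1/3})$ (Theorem 6).
- The rate $n/L^2$ is NP-hard to improve, even with an unlimited budget, when candidates may be existing positive seeds as in [1] (Theorem 1). If the incoming probabilities may sum to any constant above one, all of these algorithmic guarantees are NP-hard to achieve (Theorem 2).

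The maximization objective of [1] counts users whom no cascade reaches, and Theorem 3 relies on this. The minimization guarantees are fractions of the population rather than multiplicative ratios. Theorem 1 excludes any constant ratio for that problem.

## 2 Related work

**Influence maximization (IM).** Kempe, Kleinberg and Tardos [2] proved that single-cascade influence is submodular, so the greedy bound of [3] applies. Lu, Chen and Lakshmanan [5] introduced the sandwich strategy for non-submodular diffusion. Tong, Wang and Dong [6] studied multi-cascade IM with general activation functions. They proved hardness on general networks and gave a scalable algorithm with a data-dependent ratio. Like Das and Kempe [13], we analyze greedy through a sum of marginal gains. What is new in Theorem 3 is that the losses of two greedy runs share one bound.

**Misinformation containment (MC).** Ratios of $1-1/e$ are known for restricted tie-breaking rules [1, 4, 8]. Non-submodular models have been treated by sandwich bounds [1, 7], as has node blocking [10]. Karmakar [9] bounds the effect of the tie rule for two randomly seeded cascades in subcritical block models. We know of no earlier worst-case guarantee for arbitrary priorities on all normalized directed networks. Our reductions reuse a device from [1]: the new cascade displaces an existing correction and then loses to the rumor.

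**Techniques from other areas.** Guarantees for nearly perfect instances, with logarithmic loss, appear in work on Horn satisfiability by Zwick [14] and by Guruswami and Zhou [15]. Rounding a sampled path program with the help of a bound on the expected number of paths follows Babay et al. [11]. Threshold rounding of cut programs is standard and was applied to epidemics in [12]. Lemma 4 is analogous to the inverse-square tail for the maximum of a critical branching random walk [16].

## 3 Model and problem formulation

### 3.1 Model

We use the model of [1]. The network is a directed graph $G=(V,E)$ with $n$ nodes, no loops, and a probability $p_{uv}\in(0,1]$ on each edge. There are misinformation cascades $\mathbb M$ and positive cascades $\mathbb P$ with given seed sets. There is also a new positive cascade $P_*$, whose seed set $S$ we choose. Every node has a linear order on the cascades.

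At time 0, each seed adopts its highest-ranked cascade among those seeding it. A node activated at time $t$ tries once to activate each inactive out-neighbor at time $t+1$, succeeding independently with the edge's probability. A node permanently adopts the highest-ranked of the cascades that reach it first. It is *$\mathbb M$-active* if that cascade is in $\mathbb M$.

Equivalently, declare each edge *live* independently with its probability. A node is activated at its live distance from the set of all seeds. It receives its cascade along a shortest live path, all of whose nodes adopt that cascade. Paths in this paper are simple.

**Definition 1.** The *in-weight* of $v$ is $\sum_u p_{uv}$. A network is *normalized* if all in-weights are at most 1. It has *weighted cascade* probabilities if $p_{uv}=1/d_v$, where $d_v$ is the in-degree of $v$.

An event is *increasing* if making more edges live preserves it, and *decreasing* if its complement is increasing.

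**Lemma 1** (Harris [17]). *For independent edges, if $E_1,\dots,E_m$ are decreasing, then $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$.*

### 3.2 Problem formulation

Let $f_{\mathbb M}(S)$ be the expected final number of $\mathbb M$-active nodes, and let $f(S)=n-f_{\mathbb M}(S)$. We are given a nonempty candidate set $V^*\subseteq V$ and a budget $1\le k\le n$.

**Problem 1** (Min-$\mathbb M$). Minimize $f_{\mathbb M}(S)$ over $S\subseteq V^*$ with $|S|\le k$.

**Problem 2** (Max-$\overline{\mathbb M}$). Maximize $f(S)$ over the same sets.

An instance is *$\epsilon$-containable* if some feasible $S$ has $f_{\mathbb M}(S)\le\epsilon n$. Throughout, $0<\epsilon\le1/16$ and $L=\ln(1/\epsilon)$.

## 4 Hardness results

We first bound what is achievable on normalized networks. A two-coloring *splits* a triple if the triple receives both colors.

**Lemma 2** (Guruswami [18]). *Given a family of three-element sets, it is NP-hard to distinguish whether some two-coloring splits all of them or every two-coloring splits at most a $24/25$ fraction.*

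**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $\epsilon$, it is NP-hard to distinguish the following cases:*

1. *Some $S\subseteq V^*$ has $f_{\mathbb M}(S)\le\epsilon n$.*
2. *Every $S\subseteq V^*$ has $f_{\mathbb M}(S)\ge cn/L^2$.*

*This holds with weighted cascade probabilities, three cascades, $k=|V^*|$, and $V^*$ equal to the seed set of the existing positive cascade.*

*Proof.* Take a family of triples in which every element occurs. Put
$$T=\lceil81\ln^2(2/\epsilon)\rceil\ge33,\qquad p=\frac1{T+3}.$$

**The graph.** For each element $x$, build a path $c_{x,0}\to\dots\to c_{x,T-1}$.

For each triple, build two complete $T$-ary trees of depth $T$, directed toward their roots. A tree node at height $j\ge1$ also receives an edge from $c_{x,j-1}$ for each of the three elements $x$ of the triple. All its in-edges therefore have probability $p$.

Give every root $K$ new out-neighbors, called sinks. Choose the constant $K=K(\epsilon)$ so that at most $\epsilon n/2$ nodes are not sinks.

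**Cascade setting.** The leaves seed a misinformation cascade $M$. The nodes $c_{x,0}$ seed a positive cascade $P$ and form $V^*$. In the first tree of each triple the priority is $P>M>P_*$. Everywhere else it is $P_*>M>P$.

**Analysis.** The path of $x$ carries $P_*$ if $c_{x,0}\in S$, and $P$ otherwise. Thus $S$ is a two-coloring. A tree node at height $j$ can be activated only at time $j$.

Call a tree *guarded* if one of its three paths carries its top-ranked cascade. Both trees of a split triple are guarded. One tree of an unsplit triple is unguarded.

In an unguarded tree, the root adopts $M$ exactly when the number $Z$ of live leaf-to-root paths is positive. Put $\mu=Tp$. Then $\mathbb EZ=\mu^T\ge e^{-3}$. Classifying pairs of paths by their meeting point gives
$$\mathbb E[Z(Z-1)]\le\sum_{j<T}\mu^{2T-j}\le T\mu^T.$$
Hence
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{e^{-3}}{T+1}.\tag{1}$$

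In a guarded tree, let $a_j$ and $s_j$ be the probabilities that a node at height $j$ adopts the top-ranked cascade and $M$, respectively. Distinct subtrees are independent, so
$$a_{j+1}\ge1-e^{-p-\mu a_j},\qquad s_{j+1}\le Tp\,s_j(1-pa_j)^{T-1}\le s_je^{-a_j/2}.$$
For $0\le a\le\sqrt p/2$, the number $y=p+\mu a=a+p-3pa$ is at most $\sqrt p$, and $3a\le1/4$. Therefore
$$1-e^{-y}\ge y-y^2/2\ge a+p/4.$$
By induction, $a_j\ge\min\{\sqrt p/2,\ jp/4\}$. So $a_j\ge\sqrt p/2$ for all $j\ge2\sqrt{T+3}$, which covers at least $T/2$ indices $j<T$. It follows that
$$s_T\le e^{-T\sqrt p/8}\le e^{-\sqrt T/9}\le\epsilon/2.\tag{2}$$

If every triple is split, (2) gives $f_{\mathbb M}(S)\le\epsilon n$. If at least a $1/25$ fraction is unsplit, at least $n/100$ sinks follow unguarded roots. Then (1) gives $f_{\mathbb M}(S)\ge e^{-3}n/(100(T+1))\ge cn/L^2$. Lemma 2 completes the proof. ∎

Since $f_{\mathbb M}$ can be estimated by simulation, no randomized polynomial-time algorithm achieves $cn/(2L^2)$ on $\epsilon$-containable instances unless $NP\subseteq BPP$.

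Any in-weight above one makes the problem much harder.

**Theorem 2.** *Fix $\lambda>1$ and $0<\zeta<1$. On networks with in-weights at most $\lambda$, it is NP-hard to distinguish whether some $S\subseteq V^*$ has $f_{\mathbb M}(S)\le n^\zeta$ or every $S\subseteq V^*$ has $f_{\mathbb M}(S)\ge n-n^\zeta$. This holds with three cascades, $k=|V^*|$, and pairwise disjoint candidate and seed sets.*

*Proof.* Fix a rational $0<\eta\le\min\{1/2,\lambda-1\}$.

**Gates.** Let $a$ and $b$ be nodes that can be activated only at time $t$. Build paths $a\to g_1\to\dots\to g_R$ and $b=b_0\to\dots\to b_{R-1}$ with probability-one edges. Add the edges $(b_{i-1},g_i)$ with probability $\eta$, and give all $g_i$ the same priority. All in-weights are at most $\lambda$.

Except with probability $(1-\eta)^R$, the node $g_R$ takes the higher of the states of $a$ and $b$ at time $t+R$. Here the inactive state counts as lowest.

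**Formulas.** Take a 3SAT formula of size $m$. Create one seed of $M$, one seed of $P$, and one candidate for each variable. Probability-one paths synchronize the inputs of every gate.

Combine each candidate with $P$ under $P_*>P>M$. The output is $P_*$ if the candidate is chosen, and $P$ otherwise. Combining this output with $M$ under $P_*>M>P$ gives a positive state exactly when the candidate is chosen. Using $P>M>P_*$ instead gives the negation.

A gate ranking $M$ last computes OR, and a gate ranking $M$ first computes AND. So $O(m)$ gates and $N_0=O(m^2R)$ nodes produce an output that is $\mathbb M$-active exactly when $S$ falsifies the formula, provided no gate fails.

**Analysis.** Attach $N=m^{\lceil3/\zeta\rceil}$ sinks to the output by probability-one edges. Take $R=O(\log N)$ so that the probability of any gate failing is at most $1/N$. A satisfying $S$ has $f_{\mathbb M}(S)\le N_0+1$. Every other $S$ has $f_{\mathbb M}(S)\ge n-N_0-1$. Finally, $N_0+1\le n^\zeta$ for large $m$. ∎

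As $\zeta$ is arbitrary, both problems are NP-hard to approximate within $n^{1-\zeta}$ for every fixed $\lambda>1$.

## 5 Algorithms

Proofs not given in this section are in the supplementary material.

### 5.1 The Max-$\overline{\mathbb M}$ problem

Let $\underline f$ be the objective after every node moves the misinformation cascades above the positive ones, keeping the order within each group. Let $\overline f$ be the objective after the opposite move. By [1, Theorems 2 and 4], both are monotone and submodular, and $\underline f\le f\le\overline f$.

> **Algorithm 1** (the sandwich algorithm of [1])
>
> 1. For each $h\in\{\underline f,f,\overline f\}$, start from $S_0=\emptyset$. For $i=1,\dots,k$, obtain $S_i$ by adding a candidate with the largest marginal gain in $h$. Keep the best of $S_0,\dots,S_k$ under $h$.
> 2. Return the best of the three kept sets under $f$.

The run on $\underline f$ can lose because it ignores ties that the optimum wins. The run on $f$ can lose because marginal gains are misleading. The next lemma bounds the *sum* of these losses. Let $b$ be the expected number of nodes that remain inactive when $S=\emptyset$.

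**Lemma 3.** *Suppose the network is normalized, and $V^*$ and the existing seed sets are pairwise disjoint. For all $O,S\subseteq V^*$,*
$$\big[f(O)-\underline f(O)\big]+\Big[f(O)-f(S)-\sum_{o\in O}\big(f(S\cup\{o\})-f(S)\big)\Big]\le b.$$

**Theorem 3.** *Under the assumptions of Lemma 3, let $O$ be optimal. With exact function values, Algorithm 1 returns $S'$ with*
$$f(S')\ge\Big(1-\frac1e\Big)f(O)+\frac{3-e}{2e}\,b\ \ge\ \Big(1-\frac1e\Big)f(O).$$
*With simulated values, it achieves $1-1/e-\eta$ with high probability, in time polynomial in the input size and $1/\eta$.*

### 5.2 From competition to blocking

From now on, seed sets and $V^*$ may overlap. Let $A$ be the set of nodes that are $\mathbb M$-active at time 0, and let $B$ be the set of the other seeds. Nodes outside $A\cup B$ are *free*.

**Definition 2.** A *route* to $v$ is a path from a node of $A$ to $v$ whose other nodes are all free. It may have length zero. Let $w_v$ be the probability that some route to $v$ is live. Let $s_v$ be the probability that some route to $v$ is live and no live path from $B$ to $v$ avoids $A$.

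A cascade reaches $v$ only along a path of its own adopters. Hence, for all priorities,
$$s_v\le\Pr[v\text{ becomes }\mathbb M\text{-active}]\le w_v.\tag{3}$$
The next theorem compares the two ends of (3), independently of the size of the network.

**Theorem 4.** *In a normalized network, every $v$ with $w_v>0$ satisfies*
$$s_v\ge\exp\big(-180/\sqrt{w_v}\big).$$

The exponent $1/2$ is optimal. By (1) and (2), the root of a guarded tree has $w_v\ge e^{-3}/(T+1)$ and $s_v\le e^{-\sqrt T/9}$.

For the algorithms, take $A$, $B$ and routes to be those of $S=\emptyset$. Let $U$ be $V^*$ without the nodes of $A$ that would remain $\mathbb M$-active if seeded by $P_*$. For $S\subseteq U$, define
$$W(S)=\sum_v\Pr[\text{some live route to $v$ avoids }S].$$
This is the expected spread of misinformation when positive seeds only block.

**Corollary 1.** *In a normalized network, $f_{\mathbb M}(S)\le W(S)$ for all $S\subseteq U$. If $O\subseteq V^*$ and $f_{\mathbb M}(O)\le\epsilon n$, then $W(O\cap U)\le c_0n/L^2$, where $c_0=360^2+8$.*

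*Proof.* Seeding $V^*\setminus U$ has no effect. Seeding $S\subseteq U$ changes $(A,B)$ to $(A\setminus S,B\cup S)$, whose routes are the original routes avoiding $S$. So the first claim follows from (3).

For the second, apply Theorem 4 to the seeding $O$. If $w_v>360^2/L^2$, then $s_v\ge\sqrt\epsilon$. By (3), at most $\sqrt\epsilon\,n\le8n/L^2$ nodes have this property. ∎

**Remark 1.** The function $W$ is nonincreasing and ignores priorities after time 0. Once a campaign achieves $\epsilon n$, neither additional positive seeds nor a change of priorities at non-seed users can raise the expected spread above $c_0n/L^2$.

### 5.3 The Min-$\mathbb M$ problem

The two algorithms below take $\epsilon$ as input and use the priorities only to determine $A$, $B$ and $U$. In both, $y\in[0,1]^V$ vanishes outside $U$ and satisfies $\sum_xy_x\le k$. We write $y(\gamma)$ for its sum over the nodes of a route $\gamma$.

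> **Algorithm 2** (optimal rate)
>
> 1. Put $\delta=c_0/L^2$. If $\delta\ge1/e$, return $\emptyset$.
> 2. Draw $N=\Theta(n\log(n+1)/\delta^2)$ independent pairs $(v_j,\omega_j)$, each a uniform node and a live-edge graph.
> 3. Minimize $\frac1N\sum_jz_j$ over $y$ and $z\ge0$, subject to $y(\gamma)+z_j\ge1$ for every route $\gamma$ to $v_j$ that is live in $\omega_j$.
> 4. Round each $y_x$ up to a multiple of $1/n$. Select each $x$ independently with probability $\min\{1,2y_x\ln(1/\delta)\}$.

**Theorem 5.** *On a normalized $\epsilon$-containable instance, Algorithm 2 runs in polynomial time. With probability at least $2/3$ it returns $S\subseteq V^*$ with*
$$|S|=O(k\log L),\qquad f_{\mathbb M}(S)=O(n/L^2).$$

Theorems 1 and 5 determine the optimal rate up to a constant factor. When $k=|V^*|$, the regime of the hardness proof in [1], the output of Algorithm 2 is automatically within budget.

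Under weighted cascade we can respect any budget, at a slower rate.

> **Algorithm 3** (no extra seeds)
>
> 1. Find $y$, $\ell\in[0,1]^V$ and $z\ge0$ such that:
>    - $\sum_x\ell_x\le\sqrt\epsilon\,n$, and $\ell_a+y_a\ge1$ for all $a\in A$;
>    - $\ell_u\le\ell_x+y_x+z_{ux}$ for every edge $(u,x)$ with $x$ free;
>    - for every free $x$, the sum $\sum_up_{ux}z_{ux}$ is $0$ if $d_x\le1$, and at most $6/L$ otherwise.
> 2. Put $T=\lceil L^{1/3}\rceil$ and $S_\theta=\{x:\ell_x<\theta\le\ell_x+y_x\}$.
> 3. Draw $\theta$ uniformly from $\{\theta\in(0,1):|S_\theta|\le(1+1/T)k\}$.
> 4. Return a uniform subset of $S_\theta$ of size $\min\{k,|S_\theta|\}$.

**Theorem 6.** *On an $\epsilon$-containable instance with weighted cascade probabilities, Algorithm 3 runs in polynomial time and returns $S\subseteq V^*$ with*
$$|S|\le k,\qquad\mathbb E f_{\mathbb M}(S)=O(n/L^{1/3}).$$

## 6 Conclusion

In-weight one is a sharp boundary for misinformation containment with arbitrary priorities. Above it, neither problem has a useful worst-case approximation unless $P=NP$. At or below it, the sandwich algorithm has ratio $1-1/e$ for disjoint candidate and seed sets. Nearly complete containment can also be found there, at the optimal rate, with a doubly logarithmic increase in budget.

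We have not optimized constants or run experiments. Two questions remain open. One is the best ratio for Max-$\overline{\mathbb M}$ on normalized networks. The other is the best power of $L$ under weighted cascade with no extra seeds, which lies between $1/3$ and $2$ unless $NP\subseteq BPP$.

# Supplementary material

## 7 Proofs

### 7.1 Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Fix $v$, and let $R_j$ be the set of nodes whose live distance to $v$ is $j$. Let $J$ be the first index at which $R_J$ is empty or contains an existing seed. Put
$$Z=|R_J|,\qquad I=R_0\cup\dots\cup R_{J-1}.$$

The sets $R_0,\dots,R_j$ can be found without examining the edges entering $R_j$. Normalization therefore makes $|R_j|$ a supermartingale. Since $J\le n$, optional stopping gives $\mathbb EZ\le1$, or equivalently
$$\mathbb E(Z-1)^+\le\Pr[Z=0].\tag{4}$$
The right side sums to $b$ over all $v$.

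Now fix the live edges. Let $g(X)$ indicate that $v$ is not $\mathbb M$-active under $X\subseteq V^*$. Define $\underline g$ in the same way for the priorities of $\underline f$. We use three facts.

- If $Z=0$ or $X$ meets $I$, then $g(X)=\underline g(X)=1$.
- For $X$ disjoint from $I$, the value $g(X)$ depends only on $X\cap R_J$, since only shortest paths from the nearest seeds affect $v$.
- If $Z=1$, then $g=\underline g$, since either $X$ meets $I$ or the nearest seed is unique.

Set
$$t=g(O)-\underline g(O),\qquad d=g(O)-g(S)-\sum_{o\in O}\big(g(S\cup\{o\})-g(S)\big).$$
By (4), it suffices to prove $t+d\le(Z-1)^+$. If $Z=0$, both terms vanish. Assume $Z\ge1$, so that $R_J$ contains at most $Z-1$ candidates.

**Case 1: $S$ meets $I$.** All marginal gains vanish and $d\le0$. Also $t\le1$, with $t=0$ if $Z=1$.

**Case 2: $O$ meets $I$ but $S$ does not.** Here $t=0$. One node of $O\cap I$ has marginal gain $g(O)-g(S)$. Only candidates in $R_J$ can have negative gain, so $d\le Z-1$.

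**Case 3: neither meets $I$.** If $Z=1$, then $t=d=0$. If $g(O)=0$, then $t\le0$ and $d\le Z-1$. It remains to show $d\le Z-2$ when $Z\ge2$ and $g(O)=1$.

Suppose $g(S)=0$. No marginal gain is negative, so $d\le1$, which settles $Z\ge3$. If $Z=2$, then $R_J$ consists of a misinformation seed and one other node. Since $g(O)=1$ and $g(S)=0$, that node lies in $O\setminus S$. Its gain is 1, so $d=0$.

Suppose $g(S)=1$. Then $d$ counts the nodes of $O\setminus S$ whose addition makes $v$ misinformed, and all of these lie in $R_J$. If there is one, $R_J$ contains a misinformation seed. Because $g(S)=1$, it also contains an existing positive seed or a node of $S$. Neither of these two nodes lies in $O\setminus S$, so $d\le Z-2$. ∎

*Proof of Theorem 3.* We use the greedy argument of [3] in the following form. Suppose that for every $S\subseteq V^*$,
$$h(S)\ge b,\qquad\sum_{o\in O}\big(h(S\cup\{o\})-h(S)\big)\ge\Gamma-h(S).$$
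Then the set kept for $h$ has $h$-value at least $(1-1/e)\Gamma+b/e$. This is immediate if some $h(S_i)\ge\Gamma$. Otherwise each step multiplies the positive gap $\Gamma-h(S_i)$ by at most $1-1/k$, leaving a gap of at most $(\Gamma-b)/e$.

Put $\Delta=f(O)-\underline f(O)$. Both $f$ and $\underline f$ are at least $b$ everywhere. For $h=\underline f$, monotonicity and submodularity allow $\Gamma=f(O)-\Delta$. For $h=f$, Lemma 3 allows $\Gamma=f(O)+\Delta-b$. Using $f\ge\underline f$ and averaging the two bounds,
$$f(S')\ge\Big(1-\frac1e\Big)\Big(f(O)-\frac b2\Big)+\frac be=\Big(1-\frac1e\Big)f(O)+\frac{3-e}{2e}\,b.$$

Evaluations with additive error $\xi$ cost $O(k\xi)$ in this argument. Since $f(O)\ge1$, taking $\xi$ to be a small multiple of $\eta/k$ suffices. Hoeffding's inequality gives this accuracy with polynomially many simulations. ∎

### 7.2 Proof of Theorem 4

For a vector $z$ with entries in $[0,1]$, write $\Phi(z)=1-\prod_u(1-z_u)$. This function is nondecreasing and 1-Lipschitz in each coordinate. If $\sum_uz_u\le1$, then
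$$\Phi(z)\le\sum_uz_u-\frac23\sum_{\{u,u'\}}z_uz_{u'},\tag{5}$$
where the last sum is over unordered pairs of distinct indices. Indeed, the first three terms of inclusion–exclusion give an upper bound, and the sum over triples is at most one third of the sum over pairs.

Suppose that for each in-neighbor $u$ of $x$ we have an increasing event $E_u$ that does not depend on the edge $(u,x)$. Lemma 1 gives
$$\Pr\big[\exists u:\ (u,x)\text{ is live and }E_u\text{ holds}\big]\le\Phi\big((p_{ux}\Pr[E_u])_u\big).\tag{6}$$
We apply this to events asserting a live path that ends at $u$. Such a path uses no edge leaving $u$.

Choose $\pi:V\to[0,1]$ with $\pi=0$ on $A$, $\pi=1$ on $B$, and
$$\pi_x=\Phi\big((p_{ux}\pi_u)_u\big)\quad\text{for free }x.$$
A solution exists by monotone iteration. By (6) and induction on path length, $\pi_x$ is at least the probability that a live path from $B$ to $x$ avoids $A$.

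For an edge $(u,x)$ with $x$ free, define
$$H_{ux}=\sum_{u'\ne u}p_{u'x}\pi_{u'}\in[0,1].$$
This measures how exposed a rumor using the edge is to corrections entering $x$ by other edges.

Call $u'$ *dominant* at $x$ if $p_{u'x}\pi_{u'}>31/32$. At most one in-neighbor is dominant. Put $\beta_{ux}=1-p_{u'x}\pi_{u'}$ if some $u'\ne u$ is dominant, and $\beta_{ux}=1$ otherwise. Note that $\beta_{ux}\ge p_{ux}>0$. Since $1-a\ge e^{-4a}$ on $[0,31/32]$,
$$\prod_{u'\ne u}(1-p_{u'x}\pi_{u'})\ge\beta_{ux}e^{-4H_{ux}}.\tag{7}$$

For a route $\gamma$, let $H(\gamma)$ be the sum of $H$ over its edges. Let $\beta(\gamma)$ and $p(\gamma)$ be the products of $\beta$ and $p$. The next two lemmas show that live routes rarely have large $H$ or small $\beta$.

**Lemma 4.** *For every $x$ and $r>0$, the probability that some live route to $x$ has $H(\gamma)\ge r$ is at most $432/r^2$.*

*Proof.* Put $\psi_x=3-\pi_x-\pi_x^2\in[1,3]$. Fix a free node $x$, and abbreviate $p_u=p_{ux}$ and $m=\sum_up_u\pi_u$. By (5),
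$$m-\pi_x\ge\frac23\sum_{\{u,u'\}}p_up_{u'}\pi_u\pi_{u'}.$$
Since $\pi_x\le m$ and $\sum_up_u\le1$,
$$\sum_up_u\pi_u^2-\pi_x^2\ge\Big(\sum_up_u\Big)\sum_up_u\pi_u^2-m^2=\sum_{\{u,u'\}}p_up_{u'}(\pi_u-\pi_{u'})^2.$$
Adding these bounds and using $(a+a')^2=4aa'+(a-a')^2$, we get
$$\sum_up_u\psi_u\le\psi_x-\frac16\sum_{\{u,u'\}}p_up_{u'}(\pi_u+\pi_{u'})^2.\tag{8}$$

Let $Q_j(x,r)$ be the probability in the lemma, restricted to routes with at most $j$ edges. We prove $Q_j(x,r)\le144\psi_x/r^2$ by induction on $j$. This is trivial if $j=0$, if $x$ is not free, or if $r\le12$.

Otherwise put $\varphi=144/r^2<1$. For $0\le H\le1$, the mean value theorem gives
$$\frac{144}{(r-H)^2}\le\varphi+\frac{288H}{(r-1)^3}\le\varphi+\frac29\varphi^{3/2}H,$$
where we used $288(12/11)^3<384$. By induction,
$$Q_{j-1}(u,r-H_{ux})\le\varphi+(\psi_u-1)\varphi+\frac23\varphi^{3/2}H_{ux}.$$
The last two terms are nonnegative. Apply (6), the Lipschitz property of $\Phi$, and (5) at the vector $(\varphi p_u)_u$:
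$$Q_j(x,r)\le\varphi\sum_up_u\psi_u-\frac23\varphi^2\sum_{\{u,u'\}}p_up_{u'}+\frac23\varphi^{3/2}\sum_up_uH_{ux}.$$
Now $\sum_up_uH_{ux}=\sum_{\{u,u'\}}p_up_{u'}(\pi_u+\pi_{u'})$. Substituting this and (8) yields
$$Q_j(x,r)\le\varphi\psi_x-\frac\varphi6\sum_{\{u,u'\}}p_up_{u'}\big(\pi_u+\pi_{u'}-2\sqrt\varphi\big)^2\le\varphi\psi_x.$$
This completes the induction, and $\psi_x\le3$ gives the lemma. ∎

**Lemma 5.** *For every $x$, the sum of $p(\gamma)\beta(\gamma)^{-1/4}$ over routes to $x$ is at most $\sqrt{1-\pi_x}$.*

*Proof.* The sum is 1 on $A$ and 0 on $B$. By induction on the maximum route length, it suffices to prove, for free $x$,
$$\sum_up_{ux}\beta_{ux}^{-1/4}\sqrt{1-\pi_u}\le\sqrt{1-\pi_x}.$$
If every $\beta_{ux}$ is 1, Cauchy–Schwarz bounds the left side by $(1-\sum_up_{ux}\pi_u)^{1/2}\le\sqrt{1-\pi_x}$.

Otherwise let $u'$ be dominant. Put $q=1-p_{u'x}$ and $\beta=1-p_{u'x}\pi_{u'}$, so that $0<q\le\beta<1/32$. The term of $u'$ equals
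$$\sqrt{(1-q)(\beta-q)}\le\sqrt{(1-q)\beta}-\frac{q\sqrt{1-q}}{2\sqrt\beta}.$$
The other terms total at most $q\beta^{-1/4}$. Since $2\beta^{1/4}\le\sqrt{1-q}$, the whole sum is at most $\sqrt{(1-q)\beta}$. Finally,
$$1-\pi_x=\beta\prod_{u\ne u'}(1-p_{ux}\pi_u)\ge\beta(1-q).\qquad∎$$

*Proof of Theorem 4.* Write $w=w_v$. Call a route to $v$ *good* if
$$H(\gamma)<42/\sqrt w\qquad\text{and}\qquad\beta(\gamma)\ge(w/4)^4.$$
By Lemma 4, a live route violating the first condition exists with probability at most $w/4$. By Lemma 5 and a union bound, the same holds for the second. So some good route is live with probability at least $w/2$.

Order the good routes arbitrarily, and let $C_\gamma$ be the event that $\gamma$ is the first live one.

Let $D_\gamma$ be the event that there is no pair $(u',x)$ with the following properties:

- $x$ is a free node of $\gamma$, and $u'$ lies outside $\gamma$;
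- the edge $(u',x)$ is live;
- some live path from $B$ to $u'$ avoids both $A$ and $\gamma$.

This event is decreasing and does not depend on the edges of $\gamma$. A given pair has these properties with probability at most $p_{u'x}\pi_{u'}$. By Lemma 1 and (7),
$$\Pr[D_\gamma]\ge\beta(\gamma)e^{-4H(\gamma)}\ge(w/4)^4e^{-168/\sqrt w}.$$

On $D_\gamma$, no live path from $B$ to $v$ avoids $A$, because its first contact with $\gamma$ would supply such a pair.

Given that $\gamma$ is live, $C_\gamma$ is decreasing in the remaining edges. Lemma 1 therefore gives $\Pr[C_\gamma\cap D_\gamma]\ge\Pr[C_\gamma]\Pr[D_\gamma]$. Summing over the disjoint events $C_\gamma$,
$$s_v\ge\frac{w^5}{512}\,e^{-168/\sqrt w}\ge e^{-180/\sqrt w}.$$
The last step uses $\ln512<7$ and $\ln(1/w)\le1/\sqrt w$. ∎

### 7.3 Proof of Theorem 5

Consider the *backward walk* that moves from a free node $x$ to $u$ with probability $p_{ux}$, dies with the remaining probability, and stops at $A\cup B$. Distinct routes to $v$ are disjoint outcomes of this walk started at $v$. Hence
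$$\sum_{\gamma\text{ a route to }v}p(\gamma)\le1.\tag{9}$$

If $\delta\ge1/e$, the theorem is trivial. Otherwise, the linear program is solvable in polynomial time, because shortest-path computations separate its constraints.

Let $\phi(y)$ be the probability that a random pair $(v,\omega)$ has a live route to $v$ with $y(\gamma)<1/2$. Let $\hat\phi(y)$ be its frequency among the samples. There are at most $(n+1)^n$ vectors with entries in $\{0,1/n,\dots,1\}$. By Hoeffding's inequality, with probability at least $11/12$ we have $|\phi-\hat\phi|\le\delta$ on all of them. Assume this holds.

Let $O\subseteq U$ witness $\epsilon$-containability. By Corollary 1, $\phi(\mathbf 1_O)=W(O)/n\le\delta$. So the program has value at most $2\delta$.

Let $y$ be the rounded solution. Each sample counted by $\hat\phi(y)$ has $z_j>1/2$. Thus $\hat\phi(y)\le4\delta$ and $\phi(y)\le5\delta$.

A route with $y(\gamma)\ge1/2$ avoids $S$ with probability at most $\exp(-2y(\gamma)\ln(1/\delta))\le\delta$. Together with (9) and $\sum_xy_x\le k+1$, this gives
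$$\mathbb EW(S)\le6\delta n,\qquad\mathbb E|S|\le2(k+1)\ln(1/\delta).$$
By Markov's inequality, with probability at least $3/4$ neither quantity exceeds eight times its bound. Since $f_{\mathbb M}(S)\le W(S)$, the theorem follows. ∎

### 7.4 Proof of Theorem 6

Call an edge *branching* if it enters a node of in-degree at least two.

**Lemma 6.** *Under the assumptions of Theorem 6, the program in Algorithm 3 is feasible.*

*Proof.* Let $O\subseteq U$ witness $\epsilon$-containability. Call a live route *bare* if it avoids $O$ and each of its free nodes has exactly one live in-edge. Let $h_x$ be the probability that $x$ has a bare route. Such a route makes $x$ misinformed under $O$, so $\sum_xh_x\le\epsilon n$.

Let $x\notin O$ be free, and let $u$ be an in-neighbor. If a bare route to $u$ passes through $x$, then $x$ has a bare route. So a bare route to $u$ avoiding $x$ exists with probability at least $(h_u-h_x)^+$. That event is independent of the edges entering $x$. Also, $(u,x)$ is the only live edge entering $x$ with probability at least $p_{ux}/e$. Therefore
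$$\sum_up_{ux}(h_u-h_x)^+\le e\,h_x.\tag{10}$$
If $d_x=1$, no route to $u$ passes through $x$, and $h_x=h_u$.

Set
$$y=\mathbf 1_O,\qquad\ell_x=\frac2L\ln\frac{\max\{h_x,\sqrt\epsilon\}}{\sqrt\epsilon},\qquad z_{ux}=(\ell_u-\ell_x-y_x)^+.$$
Then $\ell\in[0,1]^V$ and $\ell=1$ on $A\setminus O$. At most $\sqrt\epsilon\,n$ nodes have $\ell_x>0$. For free $x$, we have $z_{ux}=0$ if $x\in O$ or $d_x=1$. For the other free nodes, $\ln a\le a-1$ and (10) give
$$\sum_up_{ux}z_{ux}\le\frac2L\cdot\frac{\sum_up_{ux}(h_u-h_x)^+}{\max\{h_x,\sqrt\epsilon\}}\le\frac{2e}L<\frac6L.\qquad∎$$

The next lemma is a form of the classical survival bound for critical branching processes.

**Lemma 7.** *Under weighted cascade, the probability that a live path with at least $T\ge1$ branching edges ends at a given node is at most $6/T$.*

*Proof.* Let $q_T$ be the largest such probability, with $q_0=1$. At a node of in-degree one, the probability is at most that of its in-neighbor. Following in-neighbors, we either reach a node of in-degree $d\ge2$ or find that the probability is zero. At a node of in-degree $d\ge2$, we have $\binom d2/d^2\ge1/4$. So (6) and (5) give
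$$q_T\le q_{T-1}-q_{T-1}^2/6.$$
Unless $q_T=0$, this implies $1/q_T\ge1/q_{T-1}+1/6$. ∎

*Proof of Theorem 6.* The program has polynomial size and is feasible by Lemma 6. The set $S_\theta$ is constant on each of at most $2n+1$ intervals. So the algorithm runs in polynomial time.

For now, let $\theta$ be uniform in $(0,1)$. Call an edge $(u,x)$ with $x$ free a *leak* if $\ell_x+y_x<\theta\le\ell_u$. This has probability at most $z_{ux}$, and only branching edges can be leaks.

Suppose $\ell_v<\theta$. Then every route to $v$ that avoids $S_\theta$ contains a leak. Otherwise, following the route backward, each of its nodes would satisfy $\ell_x+y_x<\theta$. This is impossible at its node in $A$.

Let $\Lambda_v(\theta)$ be the expected number of leaks among the first $T$ branching steps of the backward walk from $v$. Consider a live route to $v$ that contains a leak and has fewer than $T$ branching edges. Its part from the leak to $v$ is live with the same probability that the walk follows it. By a union bound over these parts, such a route exists with probability at most $\Lambda_v(\theta)$. Lemma 7 handles the remaining routes, so
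$$W(S_\theta)\le\frac{6n}T+X(\theta),\qquad X(\theta)=|\{v:\ell_v\ge\theta\}|+\sum_v\Lambda_v(\theta).$$

The walk does not depend on $\theta$. Averaged over $\theta$, a branching step from $x$ is a leak with probability at most $\sum_up_{ux}z_{ux}\le6/L$. Hence
$$\mathbb EX(\theta)\le(\sqrt\epsilon+6T/L)\,n.$$

Since $\mathbb E|S_\theta|\le k$, the event $|S_\theta|\le(1+1/T)k$ has probability at least $1/(T+1)$. Conditioning on it multiplies the expectation of the nonnegative variable $X$ by at most $T+1$.

The last step of the algorithm discards each node of $S_\theta$ with probability at most $1/T$. A route that meets $S_\theta$ therefore avoids $S$ with probability at most $1/T$. By (9), this adds at most $n/T$ to the expectation of $W$. Altogether,
$$\mathbb Ef_{\mathbb M}(S)\le\mathbb EW(S)\le\frac{7n}T+(T+1)\Big(\sqrt\epsilon+\frac{6T}L\Big)n=O(n/L^{1/3}).\qquad∎$$
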